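\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}

\title{Distributed SAGA, two rounds at a time:\\ A simpler proof of linear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Calauz\`enes and Le Roux proved that distributed SAGA, with inner loops run to convergence, minimises a quadratic at the linear rate $(1-1/K)\rho$, where $K$ is the number of nodes and $\rho$ measures how much their Hessians differ. We give a proof which never bounds the error of an individual node: over two consecutive rounds, the stale gradients add up to an exact gradient. The same few lines improve the rate to $\rho\sqrt{(1-1/K)/2}$, and this coefficient of $\rho$ is optimal for every $K$.
\end{abstract}

\section{Introduction}
When a training set is split across $K$ machines, learning amounts to minimising an average
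\[
f(w)=\frac1K\sum_{k=1}^K f_k(w)\;,
\]
where only node $k$ has access to $f_k$. Exchanges over the network are slow, so a method is judged largely by how many synchronisations it needs.

On one machine, SAGA \citep{saga} converges linearly on smooth, strongly convex finite sums by reusing old gradients. Its distributed version dSAGA \citep{dsaga} also reuses the gradients which the other nodes sent at the last synchronisation. The main theorem about dSAGA, Lemma~1 of that paper, says that on quadratics with similar Hessians this staleness does not prevent linear convergence. Its proof, the only one we know of, expresses the error of each node in terms of the errors of all the others, then bounds the worst node by the worst node of the previous round. Its authors blame this maximum over nodes for the gap between their bound and their experiments.

Other methods treat the global gradient differently. Network-DANE \citep{li} tracks it with an auxiliary variable. The version of SCAFFOLD analysed by \citet{tovmasyan} uses stale gradients too, but evaluates them all at one earlier point, whereas dSAGA evaluates each at a different point. Those analyses therefore concern other iterations.

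Apart from the original proof, our closest precedent is the analysis of DANE by \citet{dane}. DANE spends an extra synchronisation to obtain the exact gradient, so on quadratics each iteration multiplies its error by a fixed matrix. \citet[Theorem~2 and Lemma~1]{dane} identified this matrix and showed that it is of second order in the differences between Hessians. \citet{giant} read it as a comparison between their arithmetic and harmonic means. Our contribution is to notice that two rounds of dSAGA multiply the error by that same matrix, which removes the staleness from the problem. We then bound the matrix by pairing reciprocal terms, as in the textbook proof of the arithmetic--harmonic mean inequality. The convergence proof uses no result from these papers.

\section{Distributed SAGA}
We keep the setting of \citet{dsaga}. Each local loss is a quadratic
\[
f_k(w)=\tfrac12(w-w_k^*)^\top H_k(w-w_k^*)
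\]
with $H_k$ symmetric positive definite and with gradient $g_k$. The minimiser of $f$ is $w^*$. Norms are Euclidean for vectors and spectral for matrices.

\subsection{Algorithm}
At the start of round $t\ge0$, the nodes share a point $w^t$ and a stale gradient $s^t$. Node $k$ runs SAGA on the tilted loss $f_k(w)+(s^t-g_k(w^t))^\top w$. The theorem is about inner loops run to convergence, so the node returns the minimiser $z_k^t$ of this loss, defined by
\begin{equation}\label{eq:local}
g_k(z_k^t)=g_k(w^t)-s^t\;.
\end{equation}
The synchronisation then averages the points and the gradients:
\begin{equation}\label{eq:sync}
w^{t+1}=\frac1K\sum_k z_k^t\;,\qquad s^{t+1}=\frac1K\sum_k g_k(z_k^t)\;.
\end{equation}
The nodes start from arbitrary points $z_k^{-1}$, equal or not, which give $w^0$ and $s^0$ through \eqref{eq:sync}. In the original notation, $w^t$ is $w_l^{t,0}$ for every $l$, and $z_k^t$ is $w_k^{t,\infty}$.

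\section{Convergence Proof in the Quadratic Case}
Inequality \eqref{eq:main} below is the theorem of \citet{dsaga}, under the same hypotheses. Inequality \eqref{eq:sharp} is the stronger fact from which we obtain it.

\begin{lemma}[Convergence]\label{lem:conv}
Suppose that $\max_{k,l}\|I-H_k^{-1}H_l\|\le\rho<1$. Then, for all $t\ge0$,
\begin{equation}\label{eq:sharp}
\|w^{t+2}-w^*\|\le\frac{K-1}{2K}\,\rho^2\,\|w^t-w^*\|\;.
\end{equation}
Consequently, for each initialisation there is a constant $C_0$ such that, for all $t\ge0$,
\begin{equation}\label{eq:main}
\|w^t-w^*\|\le\Big(1-\frac1K\Big)^t\rho^t\,C_0\;.
\end{equation}
\end{lemma}

\begin{proof}
Let $H=\frac1K\sum_kH_k$ and $P=\frac1K\sum_kH_k^{-1}$. Equation \eqref{eq:local} can also be written $z_k^t=w^t-H_k^{-1}s^t$. Averaging each of its two forms over $k$ gives
\begin{equation}\label{eq:avg}
s^t+s^{t+1}=\nabla f(w^t)=H(w^t-w^*)\;,\qquad w^{t+1}=w^t-Ps^t\;.
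\end{equation}
Hence
\begin{equation}\label{eq:two}
w^{t+2}-w^*=w^t-w^*-P(s^t+s^{t+1})=(I-PH)(w^t-w^*)\;.
\end{equation}
Put $E_{kl}=I-H_k^{-1}H_l$. Then $E_{kk}=0$, and expanding $(I-E_{kl})(I-E_{lk})=I$ gives $E_{kl}+E_{lk}=E_{kl}E_{lk}$. Therefore
\begin{equation}\label{eq:pair}
I-PH=\frac1{K^2}\sum_{k,l}E_{kl}=\frac1{K^2}\sum_{k<l}E_{kl}E_{lk}\;.
\end{equation}
The last sum has $K(K-1)/2$ terms of norm at most $\rho^2$, which proves \eqref{eq:sharp}.

The factor in \eqref{eq:sharp} is at most $q^2$, where $q=(1-1/K)\rho$. So \eqref{eq:main} holds for all $t$ once $C_0$ is large enough for it to hold at $t=0$ and $t=1$. Such a $C_0$ exists even when $q=0$: all the Hessians then equal $H$, so $s^0=H(w^0-w^*)$ and $w^1=w^*$.
\end{proof}

The original argument is also elementary, and the simplification lies in what has to be controlled. That argument follows $K$ coupled errors through a chain of inequalities and maxima over nodes. Here there is one error, it obeys the exact recursion \eqref{eq:two}, and the only thing to estimate is the norm of a fixed matrix. The resulting rate per round, $\rho\sqrt{(K-1)/(2K)}$, equals the original one for $K\le2$ and is strictly smaller for $K\ge3$ and $\rho>0$.

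\section{Exact behaviour of dSAGA}
The theorem is now proved, and nothing below is needed for it. We look in turn at the size of $C_0$, at whether the dependence on $K$ can be improved, and at the value of $\rho$ for Gaussian data.

\subsection{The starting point}
Suppose that all nodes start from the same point. Then $s^0=\nabla f(w^0)$, so \eqref{eq:avg} gives $s^1=0$. In round~$1$ no node moves, and round~$2$ again has a common starting point. Thus
\[
w^t-w^*=(I-PH)^{\lceil t/2\rceil}(w^0-w^*)\;,
\]
and \eqref{eq:main} holds with the smallest possible constant, $C_0=\|w^0-w^*\|$. With this start and exact inner loops, dSAGA is unregularised DANE with unit stepsize, every second round serving only to collect the exact gradient.

For distinct starting points, the per-node computation of \citet{dsaga}, applied to the first round only, makes $C_0$ explicit. Since $\sum_lg_l(w^*)=0$, we have $s^0=\frac1K\sum_lH_l(z_l^{-1}-w^*)$, and so
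\[
w^1-w^*=w^0-w^*-Ps^0=\frac1{K^2}\sum_{k\ne l}E_{kl}(z_l^{-1}-w^*)\;.
\]
Hence $C_0=\frac1K\sum_l\|z_l^{-1}-w^*\|$ is admissible. This is at most the constant $\max_l\|z_l^{-1}-w^*\|$ implicit in the original proof.

\subsection{The number of nodes}
Letting $\varepsilon\to0$ in the next lemma shows that no smaller function of $K$ can replace $(K-1)/(2K)$ in \eqref{eq:sharp}.

\begin{lemma}[Optimality of the coefficient]
For every $K\ge2$ and $0<\varepsilon\le1/3$, there are positive definite Hessians with $\rho:=\max_{k,l}\|E_{kl}\|=\sqrt2\,\varepsilon/(1-\varepsilon)<1$ such that, for every initialisation and every $t\ge0$,
\[
\|w^{t+2}-w^*\|=\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{K-1}{2K}\,\rho^2\,\|w^t-w^*\|\;.
\]
\end{lemma}

\begin{proof}
We use the classical Jordan--Wigner matrices
\[
\Gamma_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(K-k)}\;.
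\]
They are symmetric, have eigenvalues $\pm1$ and anticommute pairwise. Take $H_k=I+\varepsilon\Gamma_k$, whose inverse $(I-\varepsilon\Gamma_k)/(1-\varepsilon^2)$ has norm $1/(1-\varepsilon)$. For $k\neq l$, the matrix $(\Gamma_k-\Gamma_l)/\sqrt2$ is orthogonal, so $E_{kl}=\varepsilon H_k^{-1}(\Gamma_k-\Gamma_l)$ has the stated norm. The average $\Gamma$ of the $\Gamma_k$ satisfies $\Gamma^2=I/K$, so
\[
I-PH=I-\frac{(I-\varepsilon\Gamma)(I+\varepsilon\Gamma)}{1-\varepsilon^2}=-\frac{K-1}{K}\cdot\frac{\varepsilon^2}{1-\varepsilon^2}\,I\;.
\]
The claim follows from \eqref{eq:two}.
\end{proof}

\subsection{Gaussian data}
A second lemma of \citet{dsaga}, which they offer only as an indication and which plays no part in their convergence theorem, concerns Hessians that are sample covariances of $n$ independent centred Gaussian points per node in dimension $d$. It states that, for $k\ne l$, $\|E_{kl}\|\to2\sqrt\gamma/(1-\sqrt\gamma)$ when $d,n\to\infty$ with $d/n\to\gamma$. We do not reprove it, because this value is too small.

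To see why, let $0<\gamma<1$ and $h=\sqrt{\gamma(2-\gamma)}$. For independent $d\times n$ standard Gaussian matrices $U$ and $V$, \citet{wachter} showed that the empirical eigenvalue distribution of $(UU^\top+VV^\top)^{-1}VV^\top$ converges in probability to a law with positive density on $\big(\frac{1-h}2,\frac{1+h}2\big)$. Take for $U$ and $V$ the whitened data of nodes $k$ and $l$. Each such eigenvalue $x$ gives an eigenvalue $x/(1-x)$ of $(UU^\top)^{-1}VV^\top$, which is similar to $H_k^{-1}H_l$. So, for every $\delta>0$, with probability tending to one,
\[
\|E_{kl}\|\ge\frac{1+h}{1-h}-1-\delta=\frac{2h}{1-h}-\delta\;.
\]
Since $h>\sqrt\gamma$, this exceeds the stated limit for small $\delta$.

\section{Conclusion}
We derived the linear convergence of dSAGA on quadratics from one cancellation: two consecutive stale gradients sum to a true gradient. This reduces the analysis to the matrix which already governs DANE and yields the optimal coefficient of $\rho$.

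Like the original theorem, ours is limited to quadratic losses and exact inner loops. The identity $s^t+s^{t+1}=\nabla f(w^t)$ uses only \eqref{eq:local} and \eqref{eq:sync}, so it also holds for non-quadratic losses and may be a useful starting point there. Inner loops stopped after a few passes would need a separate argument.

\begin{thebibliography}{9}

\bibitem[Calauz\`enes and Le~Roux(2017)]{dsaga}
C.~Calauz\`enes and N.~Le~Roux.
Distributed SAGA: Maintaining linear convergence rate with limited communication.
arXiv:1705.10405, 2017.

\bibitem[Defazio et~al.(2014)]{saga}
A.~Defazio, F.~Bach and S.~Lacoste-Julien.
SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Li et~al.(2019)]{li}
B.~Li, S.~Cen, Y.~Chen and Y.~Chi.
Communication-efficient distributed optimization in networks with gradient tracking and variance reduction.
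arXiv:1909.05844, 2019.

\bibitem[Shamir et~al.(2014)]{dane}
O.~Shamir, N.~Srebro and T.~Zhang.
Communication efficient distributed optimization using an approximate Newton-type method.
In \emph{International Conference on Machine Learning}, 2014. arXiv:1312.7853.

\bibitem[Tovmasyan et~al.(2026)]{tovmasyan}
Z.~Tovmasyan, S.~Hanzely, E.~Shulgin, P.~Richt\'arik and S.~U.~Stich.
SCAFFOLD under Hessian similarity: Sharp convergence rates.
arXiv:2610.35663, 2026.

\bibitem[Wachter(1980)]{wachter}
K.~W.~Wachter.
The limiting empirical measure of multiple discriminant ratios.
\emph{The Annals of Statistics}, 8(5):937--957, 1980.

\bibitem[Wang et~al.(2018)]{giant}
S.~Wang, F.~Roosta-Khorasani, P.~Xu and M.~W.~Mahoney.
GIANT: Globally improved approximate Newton method for distributed optimization.
In \emph{Advances in Neural Information Processing Systems}, 2018. arXiv:1709.03528.

\end{thebibliography}
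\end{document}
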